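# A Sharp Exponential Lower Bound for Gaussian Federated Causal Discovery with Unknown Interventions

Claude

*Autonomous unpublished manuscript*

## Abstract

The I-PERI algorithm of Baldo and Assaad learns a completed partially directed acyclic graph (CPDAG) from several clients, and then orients further edges using v-structures created by unknown interventions. Its guarantee requires each client to know its own CPDAG. We determine how far this requirement can be relaxed by recruiting more clients.

We consider linear Gaussian clients on a fixed number $d\ge3$ of variables. Each has $n\ge d+2$ records and nonzero partial correlations of magnitude at least $\beta$, and interventions may change any mechanism. At least a fraction $\alpha$ of the clients are observational, and only arrows present in a fraction $\alpha$ of the client CPDAGs must be recovered. For small fixed $\alpha$ and $n\beta^2\to0$, the CPDAG can be learned from $O((n\beta^2)^{-2})$ clients, but the additional arrows need $\exp\Theta(\min\{1/(n\beta^2),1/\beta\})$ clients in the worst case. When $\alpha,\beta\to0$ with $\beta\log(1/\beta)=o(\alpha)$ and $n\beta^2=o(\log(1/\alpha))$, we find the exponent up to a factor $1+o(1)$. The lower bound holds even if all raw data are pooled. It is attained by a one-round protocol in which each client evaluates two regrets and releases one differentially private number.

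## 1 Introduction

In federated causal discovery, a server learns a causal graph from clients that keep their data. PERI (Mian et al., 2023) does so from regrets, which are differences of local scores. I-PERI (Baldo and Assaad, 2025) extends it to clients subject to unknown interventions. Its first phase targets the CPDAG of the underlying graph. Its second phase adds the arrows found in the CPDAGs of the intervened clients, which gives the $\Phi$-CPDAG.

The correctness theorem for I-PERI assumes that every client knows its CPDAG, and its authors name the reliance on accurate local graphs as a limitation. Yet a main reason to federate is that local datasets are too small to be analyzed alone. One would hope that $K$ clients with $n$ records each are worth something close to $nK$ records.

We show that the two phases behave very differently in this respect. For Gaussian clients, the first phase needs only polynomially many clients. For the second, in the regime stated in the abstract, the required number of clients $K^*$ satisfies

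$$\log K^*\sim\Psi_n\Big(\frac{\log(1/\alpha)}{\beta}\Big),\qquad \Psi_n(t)=2t\arctan\frac tn-n\log\Big(1+\frac{t^2}{n^2}\Big).\tag{1}$$

If also $\log(1/\alpha)=o(n\beta)$, this reads $n\beta^2\log K^*\sim\log^2(1/\alpha)$. Federation then improves the effective sample size by only a logarithmic factor.

Minimax rates for federated causal discovery under heterogeneity are listed as open by X. Guo et al. (2026, Section 7.3). Wang et al. (2020) and Chang and Taskin (2026) prove consistency for learning several DAGs with a common order. We use the observation of the latter that the sparsest-permutation scores of Raskutti and Uhler (2018) can be summed over datasets. S. Guo et al. (2023) orient edges from two records per environment, but assume that mechanisms vary independently, which general interventions need not do.

The closest statistical result is due to Carpentier and Verzelen (2019). For testing the number of nonzero means in a Gaussian sequence, they obtain a separation rate of the same $\log^2/\log$ form, up to constants. From that literature we borrow Fourier estimation of null proportions (Jin, 2008) and moment matching at Chebyshev nodes (Wu and Yang, 2019). Our problem concerns the direction of an edge, with unknown covariances and possibly bounded $n$, and we obtain the leading constant of the exponent.

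We make three contributions:

- We show that the CPDAG can be learned privately from polynomially many clients, none of which has to learn its own graph (Proposition 3.1).
- We prove an exponential lower bound for orienting a single edge of a triangle, valid for every estimator with access to the pooled data (Theorem 3.3).
- We give a private regret-based protocol for arbitrary DAGs that matches this bound, which establishes (1) (Theorems 3.5 and 3.6).

Section 2 sets up the problem, Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Appendix.

## 2 Preliminaries & Problem Setup

**Causal Graphs and Interventions.** Let $G$ be a DAG on $d\ge3$ variables, with $|G|$ edges, CPDAG $\mathcal C(G)$ and observational distribution $P_\emptyset$. We use the general interventions of Baldo and Assaad (2025). Client $k$ has an unknown target set $\Phi^k$. Each target receives a new mechanism, which either keeps all its parents (a parametric intervention) or drops some (a structural one). This gives a subgraph $G_k$ of $G$. The $\Phi$-CPDAG is $\mathcal C(G)$ together with all arrows of all $\mathcal C(G_k)$.

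The dataset $\mathbb D^k$ consists of $n$ independent records from a nondegenerate centered Gaussian distribution. Datasets are independent across clients.

A *query* $q=(\{u,v\},S)$ is a pair of variables and a set of other variables. There are $M=\binom d22^{d-2}$ queries. We write $\rho^k_q$ for the partial correlation of $u$ and $v$ given $S$ at client $k$.

**Assumption 2.1** (Strong faithfulness; Zhang and Spirtes, 2003). If $S$ d-separates $u$ and $v$ in $G_k$, then $\rho_q^k=0$. Otherwise $|\rho_q^k|\ge\beta$.

**Assumption 2.2.** At least $\alpha K$ of the $K$ clients have $\Phi^k=\emptyset$.

An *instance* is a choice of $G$ and of client distributions satisfying both assumptions. Estimators know $\alpha$ and $\beta$. Throughout, $b=\operatorname{artanh}\beta$.

**The Orientation Task.** To measure the benefit of many clients, we ask only for arrows on which many clients carry information.

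**Definition 2.3** ($\alpha$-refinement). An arrow is *$\alpha$-supported* if it is directed in $\mathcal C(G_k)$ for at least $\alpha K$ clients. An *$\alpha$-refinement* is a partially directed graph that has the skeleton of $G$, has only arrows of $G$, and contains every $\alpha$-supported arrow.

The $\Phi$-CPDAG is an $\alpha$-refinement, so our lower bound applies to learning it. Let $K^*$ be the least $K_0$ such that, for every $K\ge K_0$, some estimator using all the raw datasets returns an $\alpha$-refinement with probability at least $2/3$ on every instance.

**Regrets.** We use the Gaussian BIC, written as a loss:

$$L(H,\mathbb D^k)=\frac n2\sum_v\log\hat\sigma^2_{v\mid Pa^H_v}+\frac{\log n}2|H|,$$

where $\hat\sigma^2$ denotes a residual variance. The regret $R_k(H)$ of PERI is $L(H,\mathbb D^k)$ minus the score of a local reference graph.

For a query $q$, let $H_q$ be a complete DAG on $S\cup\{u,v\}$ in the order $S,u,v$, with the other variables isolated. Let $H_q^-$ be $H_q$ without $u\to v$. Then

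$$R_k(H_q^-)-R_k(H_q)=-\frac n2\log(1-r^2)-\frac{\log n}2,\tag{2}$$

where $r$ is the sample partial correlation. The reference graph cancels, so it need not be correct. The statistic $r$ has the law of the uncentered sample correlation of $m=n-|S|$ independent centered Gaussian pairs with correlation $\rho^k_q$ (Muirhead, 1982, Theorem 3.2.10).

**Privacy.** We call a protocol *$\epsilon$-private* if replacing the entire dataset of a client changes the probability of any set of its messages by a factor of at most $e^\epsilon$. This implies record-level differential privacy. Adding Laplace noise of scale $\ell/\epsilon$ to a statistic confined to an interval of length $\ell$ achieves it (Dwork et al., 2006).

## 3 The Number of Clients Needed under Unknown Interventions

An independence holds in $G$ exactly when it holds at *every* client. Weak evidence against such a statement adds up across clients. A new v-structure instead rests on an independence that holds at *some* clients. To find it, the server must tell a group of exact zeros from a population of small correlations of both signs.

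### 3.1 Federated CPDAG

**Proposition 3.1.** *Let $n\ge d+2$ and $\Delta=\frac1{12}\min\{1,(n-d+2)\beta^2\}$. There is a one-round $\epsilon$-private protocol, using two regrets per client, that returns $\mathcal C(G)$ with probability at least $0.9$ on every instance with*

$$K\ge\frac{40M^2(1+2/\epsilon^2)}{\alpha^2\Delta^2}.$$

### 3.2 A Lower Bound for Orientation Refinement

For $z\in\mathbb R$ and $s\ge1$, let $Q_{z,s}$ be the centered Gaussian law with covariance

$$s\begin{pmatrix}\cosh z&\sinh z\\ \sinh z&\cosh z\end{pmatrix}.$$

Its correlation is $\tanh z$. Let $p_{z,s}$ be the density of $n$ records from it, and write $p_\nu=\int p_{z,s}\,d\nu(z,s)$.

The following lemma builds two populations of clients, only one of which contains exact zeros. A third population, with inflated variances, hides the difference between them.

**Lemma 3.2.** *Let $\tau>0$, $T=\tau/b$, $\xi\in(0,1]$ and $y\in(0,\pi/2)$ satisfy $b\le y/2$ and $Ty\ge5$. There are probability measures $\nu_0,\nu_1,\nu_*$ on $\{|z|\le y\coth\xi,\ 1\le s\le\cosh b/\cos y\}$ with the following properties.*

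1. *The measure $\nu_1$ has mass at least $e^{-\tau}$ at $(z,s)=(0,1)$. All other mass of the three measures lies in $\{|z|\ge b\}$.*
2. *Almost everywhere, $|p_{\nu_1}-p_{\nu_0}|\le\delta\,p_{\nu_*}$, where*

$$\delta=\frac{16}{\xi}\Big(\frac{\cosh b}{\cos y}\Big)^ne^{-(1-\xi^2)Ty}.$$

Maximizing $2Ty+2n\log\cos y$ over $y$ gives $\Psi_n(T)$. We place the zeros on either of two edges of a triangle. The two choices create v-structures that orient the third edge in opposite directions.

**Theorem 3.3** (Lower bound). *Fix $d\ge3$ and $c\in(0,1)$. Consider a sequence of parameters with $\alpha\le1/36$, $\beta\to0$ and $n\beta^2=o(\log(1/\alpha))$, and put $\tau_-=\log\frac1{12\alpha}$. Far enough along the sequence, for every $K$ with*

$$50/\alpha\le K\le\exp\big(c\,\Psi_n(\tau_-/\beta)\big),$$

*no estimator returns an $\alpha$-refinement with probability at least $2/3$ on every instance. This holds even if it receives all raw data, $\mathcal C(G)$, $P_\emptyset$ and the identities of the observational clients. Moreover:*

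1. *If $d\ge4$, all interventions in the hard instances can be taken to be structural.*
2. *If $\log(1/\alpha)=O(n\beta)$, all covariance eigenvalues in the hard instances stay in a fixed compact subset of $(0,\infty)$.*

### 3.3 A Matching Protocol with Privacy Guarantees

The protocol estimates, for each query, the fraction of clients whose partial correlation is zero. It never decides which clients these are. A normal approximation to the sample correlation is too coarse at the accuracy we need, so we use exact eigenfunctions of its sampling distribution.

For $t\ge0$, let $\varphi_t$ be the even function defined by

$$\varphi''+\tanh(z)\,\varphi'+(t^2+\tfrac14)\varphi=0,\qquad\varphi(0)=1,\quad\varphi'(0)=0.\tag{3}$$

These functions come from harmonic analysis on the hyperbolic plane (Helgason, 1984), a tool that Haff et al. (2011) applied to Wishart mixtures. We prove the facts we need directly.

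**Lemma 3.4.** *Let $r$ be the uncentered sample correlation of $m\ge4$ independent centered Gaussian pairs with correlation $\tanh z$. Then:*

1. *$\mathbb E\,\varphi_t(\operatorname{artanh}r)=\lambda_m(t)\varphi_t(z)$, where $\displaystyle\lambda_m(t)=\frac{|\Gamma(\frac m2-\frac14+\frac{it}2)|^2}{\Gamma(\frac m2)\Gamma(\frac{m-1}2)}$.*
2. *$1/\lambda_m(t)\le2\exp(\frac12\Psi_{m-5/2}(t))$.*
3. *$|\varphi_t(z)|\le1$ and $\big|\varphi_t(z)-\cos(tz)/\sqrt{\cosh z}\big|\le2\min\{1,1/t\}$.*

Put $\eta=\alpha/(24d^2)$, define $\tau_+>0$ by $\tau_+/\sinh\tau_+=\eta$, and let $T=\tau_+/b$. We average the eigenfunctions against the Kaiser window (Kaiser and Schafer, 1980):

$$\omega(t)=\frac{b\,I_0(b\sqrt{T^2-t^2})}{\sinh\tau_+},\qquad g_m(z)=\int_0^T\omega(t)\frac{\varphi_t(z)}{\lambda_m(t)}\,dt,$$

where $I_0$ is the modified Bessel function. Let $\Lambda=2\exp(\frac12\Psi_{n-d-1}(T))$. For an order $\sigma$ of the variables in which $u$ precedes $v$, let $q(\sigma;u,v)$ be the query on $\{u,v\}$ that conditions on all other predecessors of $v$.

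**Protocol.**

1. Client $k$ draws a uniform query $q_k=(\{u,v\},S)$, sets $m=n-|S|$, and computes $|r|$ from (2). It sends $q_k$ and a number $Y_k$, equal to $g_m(\operatorname{artanh}|r|)$ plus Laplace noise of scale $2\Lambda/\epsilon$. On degenerate data it uses $0$ in place of $g_m$.
2. The server computes $\hat p_q=\frac MK\sum_{k:q_k=q}Y_k$ for each query. For each order it computes $\hat N(\sigma)=\sum_{u\text{ before }v}\hat p_{q(\sigma;u,v)}$.
3. It keeps the set $\mathcal O$ of orders with $\hat N(\sigma)\ge\max\hat N-\alpha/8$.
4. It picks any $\sigma\in\mathcal O$ and joins $u$ and $v$ if $\hat p_{q(\sigma;u,v)}<1-\alpha/2$. It orients an edge whenever all orders in $\mathcal O$ agree on its direction.

**Theorem 3.5** (Upper bound). *Suppose that $n\ge d+2$, $b\le1$ and $4b(1+\log T)\le\eta$. The protocol is $\epsilon$-private. It returns an $\alpha$-refinement with probability at least $0.9$ on every instance with*

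$$K\ge\frac{40M^2(1+8/\epsilon^2)}{\eta^2}\exp\Psi_{n-d-1}(\tau_+/b).$$

Both $\tau_-$ and $\tau_+$ are asymptotic to $\log(1/\alpha)$ as $\alpha\to0$, so the two bounds meet.

**Theorem 3.6** (Exact exponent). *Fix $d\ge3$ and $\epsilon>0$. Consider a sequence of parameters with $n\ge d+2$, $\beta\to0$ and $n\beta^2=o(\log(1/\alpha))$.*

1. *If $\alpha\le1/36$ is fixed, then $\log K^*=\Theta(\min\{1/(n\beta^2),1/\beta\})$.*
2. *If $\alpha\to0$ and $\beta\log(1/\beta)=o(\alpha)$, then (1) holds, and the $\epsilon$-private protocol attains this exponent. In particular,*

$$\log K^*\sim\begin{cases}\dfrac{\log^2(1/\alpha)}{n\beta^2}&\text{if }\log(1/\alpha)=o(n\beta),\\[3mm]\dfrac{\pi\log(1/\alpha)}{\beta}&\text{if }n\beta=o(\log(1/\alpha)).\end{cases}$$

## 4 Discussion and Conclusion

For Gaussian clients, the assumption that each client knows its CPDAG can be removed from the first phase of I-PERI at polynomial cost. Removing it from the second phase costs exponentially many clients in the worst case. Decentralization and privacy do not cause this cost: in the regime of Theorem 3.6(2), one private number per client gives the same exponent as the pooled records.

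The lower bound uses the freedom of general interventions. Three mechanisms change, in a dependent way, and their parameters take many values across clients. It does not cover single-target interventions, a bounded number of distinct client distributions, or deletions that leave all other parameters unchanged. Any guarantee with polynomially many clients in this weak-signal regime must therefore restrict the interventions or the model further.

The upper bound is statistical. The protocol relies on Gaussianity and on knowing $\alpha$ and $\beta$, and its server examines all $d!$ orders. It also transforms the regrets before adding noise, whereas I-PERI perturbs the regrets themselves. We have not determined the leading constant for fixed $\alpha$, nor the optimal dependence on $d$.

## Appendix A: Proofs

We first record some properties of $\Psi_n$, valid for real $n>0$. Differentiating in $n$ gives

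$$\Psi_n(t)=\int_n^\infty\log(1+t^2/u^2)\,du,\qquad\text{hence}\qquad\Psi_n(t)\le\Psi_n(at)\le a^2\Psi_n(t)\quad(a\ge1).\tag{4}$$

For $y=\arctan(t/n)$ we have $\Psi_n(t)=2ty+2n\log\cos y$. Since $x\arctan x\ge\log(1+x^2)$,

$$\tfrac\pi4\min\{t,t^2/n\}\le ty\le\Psi_n(t)\le2ty\le\pi\min\{t,t^2/n\}.\tag{5}$$

We also use one sampling bound. Suppose the pairs $(q_k,Y_k)$ are independent, each $q_k$ is uniform, and $\mathbb E[Y_k^2\mid q_k]\le V$. Then $\frac MK\sum_{k:q_k=q}Y_k$ has variance at most $MV/K$. Chebyshev's inequality and a union bound give

$$\Pr\Big(\exists q:\ \Big|\frac MK\sum_{k:q_k=q}Y_k-\frac1K\sum_k\mathbb E[Y_k\mid q_k=q]\Big|\ge x\Big)\le\frac{M^2V}{Kx^2}.\tag{6}$$

### Proof of Proposition 3.1

Consider the sample correlation $r$ of $m$ pairs with correlation $\rho$, and condition on the first coordinates. Then $r^2=X/(X+X')$, where $X'\sim\chi^2_{m-1}$ and $X$ is an independent noncentral $\chi^2_1$ variable. Its noncentrality is distributed as $\frac{\rho^2}{1-\rho^2}\chi^2_m$.

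By the Poisson representation of the noncentral law, there is a random integer $N\ge0$ with

$$r^2\mid N\sim\mathrm{Beta}\big(N+\tfrac12,\tfrac{m-1}2\big),\qquad\Pr(N=0)=(1-\rho^2)^{m/2}.$$

The expectation $\mathbb E[(1-r^2)^{m/2}\mid N]$ is proportional to $\Gamma(N+m/2)/\Gamma(N+m)$. It therefore decreases in $N$, and halves from $N=0$ to $N=1$. Its value $e_m$ at $N=0$ is at least $1-\frac m2\cdot\frac1m=\frac12$, by Bernoulli's inequality. Hence $e_m-(1-r^2)^{m/2}$ has mean zero if $\rho=0$. If $|\rho|\ge\beta$, its mean is at least

$$\tfrac14\big(1-e^{-m\beta^2/2}\big)\ge\Delta.$$

Each client sends a uniform query and this statistic, with Laplace noise of scale $1/\epsilon$. On degenerate data it takes $r=0$.

If a query is a d-separation of $G$, it is one in every $G_k$, so the average mean over clients is zero. Otherwise the average mean is at least $\alpha\Delta$, by Assumption 2.2. Apply (6) with $V=1+2/\epsilon^2$ and $x=\alpha\Delta/2$. With probability at least $0.9$, thresholding at $\alpha\Delta/2$ recovers all pairwise d-separations of $G$, and these determine $\mathcal C(G)$. ∎

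### Proof of Lemma 3.2

**Two density comparisons.** For records $(A_i,B_i)_{i\le n}$, define $U>0$ and $w\in\mathbb R$ almost everywhere by $Ue^{\pm w}=\frac12\sum_i(A_i\pm B_i)^2$. Then

$$p_{z,s}=(2\pi s)^{-n}\exp\big(-U\cosh(w-z)/s\big),$$

which is entire in $z$. For real $x$ and $|v|\le y$,

$$|p_{x+iv,1}|=(\cos v)^{-n}p_{x,1/\cos v}\le(\cos y)^{-n}p_{x,1/\cos v}.\tag{7}$$

For $|x|<b$,

$$p_{x,s}\le(\cosh b)^n\big(p_{b,s\cosh b}+p_{-b,s\cosh b}\big).\tag{8}$$

To check (8), assume $w\ge0$ by symmetry. It suffices that $\cosh(w-b)\le\cosh b\,\cosh(w-x)$. If $w\ge b$, this holds because $0\le w-b\le w-x$. If $w<b$, it holds because $\cosh(w-b)\le\cosh b$.

**Matching moments.** Put $\kappa=y/\sinh\xi$. Since $\sinh\xi\le\xi(1+\xi^2/5)$ on $(0,1]$, we have $b/\kappa\le0.6\,\xi$. Let $a=\operatorname{artanh}(b/\kappa)$. The inequality $\operatorname{artanh}x\le x/(1-x^2)$ gives

$$\frac\tau a\ge T\kappa(1-0.36\,\xi^2)\ge\frac{Ty}{\xi}(1-0.6\,\xi^2)\ge2.$$

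Thus $J=\lfloor\tau/(2a)\rfloor$ satisfies $J\ge1$ and $(2J+2)\xi\ge(1-\xi^2)Ty$.

Let $P(u)$ be the Chebyshev polynomial of degree $J$ evaluated at $(\kappa^2+b^2-2u)/(\kappa^2-b^2)$. Let $u_0<\dots<u_J$ be the points of $[b^2,\kappa^2]$ where $P(u_j)=(-1)^j$, and let $\ell_j$ be their Lagrange basis polynomials. The sign of $\ell_j(0)$ is $(-1)^j$, so

$$\sum_j|\ell_j(0)|=P(0)=\cosh(2Ja).$$

The signed measure

$$\zeta=\delta_0-\frac12\sum_j\ell_j(0)\big(\delta_{\sqrt{u_j}}+\delta_{-\sqrt{u_j}}\big)$$

annihilates all polynomials of degree at most $2J+1$. Its positive and negative parts each have mass $(1+\cosh 2Ja)/2\le e^\tau$. Let $\nu_1$ and $\nu_0$ be these two parts, normalized and placed at $s=1$. They have property 1.

**Bounding the difference.** For fixed data, $h(\theta)=p_{\kappa\cos\theta,1}$ is entire, even and $2\pi$-periodic. Write $h(\theta)=c_0+2\sum_{j\ge1}c_j\cos j\theta$. Shifting the Fourier integral by $i\xi$ gives

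$$|c_j|\le e^{-j\xi}\,\bar h,\qquad\bar h=\frac1{2\pi}\int_0^{2\pi}|h(\theta+i\xi)|\,d\theta.$$

Since $\cos j\theta$ is a polynomial of degree $j$ in $z=\kappa\cos\theta$, the terms with $j\le2J+1$ cancel in $p_{\nu_1}-p_{\nu_0}$. Therefore

$$|p_{\nu_1}-p_{\nu_0}|\le4\sum_{j\ge2J+2}|c_j|\le\frac8\xi\,e^{-(1-\xi^2)Ty}\,\bar h.$$

Draw $\theta$ uniformly and write $\kappa\cos(\theta+i\xi)=x+iv$. Then $|x|\le y\coth\xi$ and $|v|\le y$. Let $\nu_*$ be the law of the pair that equals $(x,1/\cos v)$ if $|x|\ge b$, and equals $(\pm b,\cosh b/\cos v)$ with a fair sign otherwise. By (7) and (8),

$$\bar h\le2(\cosh b/\cos y)^n\,p_{\nu_*},$$

which proves property 2. ∎

### Proof of Theorem 3.3

**Parameters.** Fix $\xi\in(0,1]$ with $1-2\xi^2>c$. Take $\tau=\tau_-$, $T=\tau/b$ and $y=\arctan(T/n)$. We have $\tau>1$, $\log(1/\alpha)\le4\tau$ and $b\sim\beta$. Hence $nb^2=o(\tau)$, and

$$b/y\le\tfrac4\pi\max\{b,nb^2/\tau\}\to0.$$

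It follows that $Ty/\tau=y/b\to\infty$, so Lemma 3.2 eventually applies. By (5), both $\log(1/\alpha)$ and $nb^2$ are $o(\Psi_n(T))$. Using $\cosh b\le e^{b^2/2}$ and $Ty\le\Psi_n(T)$, we get

$$\delta^2\le256\,\xi^{-2}\exp\big(nb^2-(1-2\xi^2)\Psi_n(T)\big).$$

By (4), $\Psi_n(\tau/\beta)\sim\Psi_n(T)$. Thus $K\delta^2\to0$ uniformly over the stated range of $K$.

**Client distributions.** We use three variables $A,B,C$. Any further variables are isolated standard normals. Put $Z=\frac\pi2\coth\xi$ and $\gamma=3\cosh Z$. Under $P^C_{z,s}$, draw $(A,B)\sim Q_{z,s}$ and let $C$ be $A+B$ plus independent $\mathcal N(0,1/\gamma)$ noise. Define $P^B_{z,s}$ by exchanging the roles of $B$ and $C$.

The precision matrix of $P^C_{z,s}$ is

$$\begin{pmatrix}\gamma+\frac{\cosh z}s&\gamma-\frac{\sinh z}s&-\gamma\\ \gamma-\frac{\sinh z}s&\gamma+\frac{\cosh z}s&-\gamma\\-\gamma&-\gamma&\gamma\end{pmatrix}.$$

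For $|z|\le Z$ and $s\ge1$, this gives $|\rho_{AB\mid C}|\ge\frac12$ and $\rho^2_{AC\mid B}=\rho^2_{BC\mid A}\ge\frac34$. Also $\rho_{AB}=\tanh z$. Since $1/\gamma\le se^z$,

$$\rho_{AC}^2=\rho_{BC}^2=\frac{se^{2z}}{\cosh z\,(2se^z+1/\gamma)}\ge\frac{e^{-2Z}}3.$$

For small $\beta$, the law $P^C_{z,s}$ therefore satisfies Assumption 2.1 for every complete DAG on $A,B,C$ if $|z|\ge b$. If $z=0$, it satisfies the assumption for $A\to C\leftarrow B$. The symmetric statements hold for $P^B_{z,s}$.

**Two random instances.** Let $G^C$ and $G^B$ be the complete DAGs with orders $A,B,C$ and $A,C,B$. They have the same CPDAG. In both instances, the first $\lceil\alpha K\rceil$ clients are observational, and $P_\emptyset$ gives $A,B,C$ unit variances and pairwise correlations $1/2$. Its partial correlations on these variables are $1/2$ and $1/3$.

Every other client has targets $A,B,C$ and draws its distribution independently, as follows.

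| Probability | Family | Law of $(z,s)$ under $G^C$ | Law of $(z,s)$ under $G^B$ |
|---|---|---|---|
| $1/3$ | $P^C$ | $\nu_1$ | $\nu_0$ |
| $1/3$ | $P^B$ | $\nu_0$ | $\nu_1$ |
| $1/6$ | $P^C$ | $\nu_*$ | $\nu_*$ |
| $1/6$ | $P^B$ | $\nu_*$ | $\nu_*$ |

Every outcome is a valid instance. Under $G^C$, each client graph is $G^C$ or $A\to C\leftarrow B$. Under $G^B$, each is $G^B$ or $A\to B\leftarrow C$.

The number of clients with a v-structure is binomial, with mean at least $\frac K2\cdot\frac{e^{-\tau}}3=2\alpha K\ge100$. By Chebyshev's inequality, it is at least $\alpha K$ with probability at least $0.96$. On that event, $B\to C$ is $\alpha$-supported under $G^C$, and $C\to B$ is $\alpha$-supported under $G^B$.

**Indistinguishability.** Let $f_C$ and $f_B$ be the densities of one intervened client's dataset in the two cases. Within each family, the conditional law of the third variable does not depend on $(z,s)$. Property 2 of Lemma 3.2 therefore also holds for the three-variable mixture densities $p^C_\nu$ and $p^B_\nu$. Hence

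$$|f_C-f_B|\le\tfrac\delta3\big(p^C_{\nu_*}+p^B_{\nu_*}\big)\le2\delta f_B.$$

This gives $\mathrm{KL}(f_C\|f_B)\le\chi^2(f_C\|f_B)\le4\delta^2$. By Pinsker's inequality, the two laws of all the data are within total variation distance $\sqrt{2K\delta^2}\to0$. The side information is the same in both cases.

An estimator that succeeds with probability at least $2/3$ on every instance outputs $B\to C$ with probability at least $0.64$ under $G^C$, and at most $0.36$ under $G^B$. This is a contradiction.

**The additional claims.** For claim 1, make a fourth variable $W$ a parent of $A,B,C$ in both DAGs. Let $P_\emptyset$ give these four variables unit variances and pairwise correlations $1/2$, so that their partial correlations are at least $1/4$. At the intervened clients, let $W$ remain an isolated standard normal. Each target then loses its edge from $W$, and the argument is unchanged.

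For claim 2, $T/n$ is bounded, so $1/\cos y$ is bounded. The pair $(z,s)$ then ranges over a fixed compact set. ∎

### Proof of Lemma 3.4

**Part 1.** Put $a=\frac12+it$ and

$$h(z,x)=\cosh x\cosh z+\sinh z,\qquad F(z)=\int_{\mathbb R}h(z,x)^{-a}\,dx.$$

Let $\mathcal D=\partial_z^2+\tanh z\,\partial_z+\cosh^{-2}z\,\partial_x^2$. Direct calculation gives $\mathcal Dh=2h$ and $(\partial_zh)^2+\cosh^{-2}z\,(\partial_xh)^2=h^2$. Thus

$$\mathcal Dh^{-a}=a(a-1)h^{-a}=-(t^2+\tfrac14)h^{-a}.$$

The function $h^{-a}$ and its derivatives up to order two are $O(e^{-|x|/2})$, locally uniformly in $z$. Integrating over $x$ shows that $F$ solves the differential equation in (3). By uniqueness,

$$F(z)+F(-z)=2F(0)\varphi_t(z),\qquad F(0)=\frac{\sqrt\pi\,\Gamma(a/2)}{\Gamma((a+1)/2)}\ne0.$$

Let $e_x=(e^{x/2},e^{-x/2})^\top$. For any positive definite $2\times2$ matrix $\Sigma$ with correlation $\tanh z$, a translation of $x$ gives

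$$F(z)=\int_{\mathbb R}\Big(\frac{e_x^\top\Sigma e_x}{2\sqrt{\det\Sigma}}\Big)^{-a}dx.\tag{9}$$

Let $\Sigma$ now be the covariance of the pairs, and let $\hat\Sigma$ be their Gram matrix. By Bartlett's decomposition (Muirhead, 1982, Theorem 3.2.14), for each fixed vector $e\neq0$,

$$\frac{e^\top\hat\Sigma e}{\sqrt{\det\hat\Sigma}}\ \overset{d}{=}\ \frac{e^\top\Sigma e}{\sqrt{\det\Sigma}}\sqrt{\frac{\chi^2_m}{\chi^2_{m-1}}},$$

with independent chi-squared variables. Moreover,

$$\mathbb E\big(\chi_m^2/\chi^2_{m-1}\big)^{-a/2}=\frac{\Gamma(\frac{m-a}2)\Gamma(\frac{m-1+a}2)}{\Gamma(\frac m2)\Gamma(\frac{m-1}2)}=\lambda_m(t).$$

Apply (9) to $\hat\Sigma$ and take expectations. Fubini's theorem applies because taking absolute values gives the case $t=0$, which is finite. We obtain $\mathbb EF(\operatorname{artanh}r)=\lambda_m(t)F(z)$. Changing the sign of one variable gives $\mathbb EF(-\operatorname{artanh}r)=\lambda_m(t)F(-z)$. Adding the two identities proves part 1.

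**Part 2.** Put $x=m/2-1/4\ge1$. The product formula for $\Gamma$ gives

$$\lambda_m(t)=\prod_{j\ge0}\frac{1-1/(16(x+j)^2)}{1+t^2/(2x+2j)^2}.$$

The product of the numerators is at least $1-\pi^2/96>1/2$. By monotonicity and (4), the logarithm of the product of the denominators is at most

$$\frac12\int_{2x-2}^\infty\log(1+t^2/u^2)\,du=\frac12\Psi_{m-5/2}(t).$$

**Part 3.** By evenness, take $z\ge0$. By (3), the quantity $\varphi_t^2+(\varphi_t')^2/(t^2+\frac14)$ is nonincreasing, so $|\varphi_t|\le1$. This also proves the second bound for $t\le1$.

For $t\ge1$, put $\psi=\sqrt{\cosh z}\,\varphi_t$. Then $\psi''+t^2\psi=\psi/(4\cosh^2z)$, so

$$\psi(z)=\cos tz+\frac1t\int_0^z\frac{\sin(t(z-x))}{4\cosh^2x}\,\psi(x)\,dx.$$

Since $\int_0^\infty\cosh^{-2}x\,dx=1$, on every interval $[0,z_1]$ we have $\sup|\psi|\le1+\frac14\sup|\psi|$. Hence $|\psi|\le4/3$ and $|\psi(z)-\cos tz|\le1/(3t)$. ∎

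### Proof of Theorem 3.5

**The window.** The classical transform of the Kaiser window is

$$\int_0^TI_0\big(b\sqrt{T^2-t^2}\big)\cos(tz)\,dt=\frac{\sin(T\sqrt{z^2-b^2})}{\sqrt{z^2-b^2}}.$$

It follows by continuing analytically, to $v=(Tb,0,iTz)$, the formula $\sinh|v|/|v|$ for the mean of $e^{\langle v,\cdot\rangle}$ on the unit sphere of $\mathbb R^3$.

Taking $z=0$ shows that $\omega$ is a probability density on $[0,T]$. For $|z|\ge b$, the identity gives

$$\Big|\int_0^T\omega(t)\cos(tz)\,dt\Big|\le\frac{\tau_+}{\sinh\tau_+}=\eta.$$

Also $\tau_+>1$ and $I_0\le\cosh$, so $T\ge1$ and $\omega\le2b$.

**Privacy.** Every query has $m\ge n-d+2\ge4$. Parts 2 and 3 of Lemma 3.4, together with (4), give $|g_m|\le\Lambda$. The query is independent of the data, so the message is $\epsilon$-private.

**Estimating the fractions of zeros.** Let $z=\operatorname{artanh}\rho_q^k$. By part 1 of Lemma 3.4,

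$$\mathbb E[Y_k\mid q_k=q]=\int_0^T\omega(t)\varphi_t(z)\,dt.$$

This equals $1$ if $z=0$. If $|z|\ge b$, part 3 bounds its absolute value by

$$\eta+4b\int_0^T\min\{1,1/t\}\,dt=\eta+4b(1+\log T)\le2\eta.$$

Let $p_q$ be the fraction of clients with $\rho^k_q=0$. Apply (6) with $V=\Lambda^2(1+8/\epsilon^2)$ and $x=\eta$. With probability at least $0.9$, we have $|\hat p_q-p_q|\le3\eta$ for all $q$. We work on this event.

**The retained orders.** Let $G_k^\sigma$ be the DAG with $u\to v$ whenever $u$ precedes $v$ in $\sigma$ and $\rho^k_{q(\sigma;u,v)}\ne0$. We use the following facts, which hold under faithfulness (Raskutti and Uhler, 2018):

- $|G_k^\sigma|\ge|G_k|$, with equality only if the two DAGs are Markov equivalent.
- $G_k^\sigma=G_k$ if $\sigma$ is a topological order of $G_k$.

Define

$$N(\sigma)=\sum_{u\text{ before }v}p_{q(\sigma;u,v)}=\binom d2-\frac1K\sum_k|G_k^\sigma|.$$

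Every topological order of $G$ is a topological order of all the $G_k$, and so maximizes $N$. For any $\sigma$, the gap $\max N-N(\sigma)$ is at least the fraction of clients for which $G_k^\sigma$ is not Markov equivalent to $G_k$.

We have $|\hat N-N|\le3\eta\binom d2\le\alpha/16$. Therefore $\mathcal O$ contains every topological order of $G$, and each $\sigma\in\mathcal O$ has $\max N-N(\sigma)\le\alpha/4$. For each $\sigma\in\mathcal O$, then, $G_k^\sigma$ is Markov equivalent to $G_k$ for all but at most $\alpha K/4$ clients.

**The output.** Fix $\sigma\in\mathcal O$. If $u$ and $v$ are adjacent in $G$, the observational clients give $p_{q(\sigma;u,v)}\le1-\alpha$. If they are not, they are nonadjacent in every $G_k$, so $p_{q(\sigma;u,v)}\ge1-\alpha/4$. Since $3\eta<\alpha/4$, the output skeleton is correct.

Every output arrow agrees with a topological order of $G$, so it is an arrow of $G$.

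Finally, let $u\to v$ be $\alpha$-supported and let $\sigma\in\mathcal O$. At least one client that supports this arrow has $G_k^\sigma$ Markov equivalent to $G_k$. Then $u\to v$ belongs to $G_k^\sigma$, so $u$ precedes $v$ in $\sigma$. This holds for every $\sigma\in\mathcal O$, so the arrow is in the output. ∎

### Proof of Theorem 3.6

Put $t=\log(1/\alpha)/\beta$ and $\Psi=\Psi_n(t)$. By (5),

$$\frac{\Psi}{\log(1/\alpha)}\ge\frac\pi4\min\Big\{\frac1\beta,\frac{\log(1/\alpha)}{n\beta^2}\Big\}\to\infty.$$

In case 1, both $\tau_-/\beta$ and $T=\tau_+/b$ are $\Theta(t)$. In case 2, both are $(1+o(1))t$. By (4), the values of $\Psi_n$ at these points are $\Theta(\Psi)$ in case 1 and $(1+o(1))\Psi$ in case 2.

For each $c<1$, the range of $K$ in Theorem 3.3 therefore eventually contains an integer. Taking the largest one, and then letting $c\to1$, gives

$$\log K^*\ge(1-o(1))\Psi_n(\tau_-/\beta).$$

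In both cases $\beta\log(1/\beta)=o(\alpha)$ and $\log T=O(\log(1/\beta))$, so Theorem 3.5 eventually applies. It gives

$$\log K^*\le\Psi_{n-d-1}(T)+2\log(1/\alpha)+O(1).$$

By (4) and the inequality $n\le(d+2)(n-d-1)$,

$$\Psi_{n-d-1}(T)-\Psi_n(T)\le(d+1)\log\big(1+(d+2)^2T^2/n^2\big).$$

By (5), $T/n\le\max\{1,\frac4\pi\Psi_n(T)\}$, so this difference is $O(\log\Psi)$. Hence $\log K^*\le(1+o(1))\Psi_n(T)$, and the private protocol attains this bound.

Case 1 now follows from (5), and case 2 gives (1). The two explicit forms follow from $\Psi_n(t)\sim t^2/n$ as $t/n\to0$, and $\Psi_n(t)\sim\pi t$ as $t/n\to\infty$. ∎
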